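# The maximally mixed state is complete with respect to testing identity to a fixed quantum state

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldreich (2016) reduced testing identity to any fixed distribution to testing uniformity, by passing each sample through a filter. We determine what becomes of this theorem for quantum states. Testing identity to any fixed $d$-dimensional state reduces to a sequence of tests for maximally mixed states of geometrically decreasing dimensions. Consequently, a tester for the maximally mixed state that uses $d^a/\epsilon^b$ copies (with $a>0$) yields, as a black box, a tester for every fixed state at the cost of a constant factor.

Unlike in the classical case, a single filter cannot always preserve the proximity parameter $\epsilon$ up to a constant factor. The best parameter that it can guarantee is $\Theta(\epsilon^2+\epsilon/\sqrt{\log d})$. In fact, we find the optimal loss of a single filter, up to a universal constant, for every state and every $\epsilon<1/2$.

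## Contents

1. Introduction
2. Preliminaries
3. The reductions
4. On the loss incurred by a single filter

Appendix, References

## 1 Introduction

Goldreich [11], building on Diakonikolas and Kane [10], proved that the uniform distribution is complete for testing identity to a fixed distribution. Much of the value of this result lies in its indifference to the tester: a uniformity tester in a new model typically yields an identity tester in that model (see, e.g., [2, 6]).

The quantum counterparts of the two problems are known as *mixedness testing* and *state certification*. Their worst-case complexities have turned out to agree in several models, at least up to logarithmic factors, but each model has required its own analysis. We show that there is a reduction behind this agreement. We also find the price of insisting that the reduction have the classical form.

**The setting at a glance.** A $d$-dimensional *state* is a positive semidefinite $d\times d$ matrix of trace one. The *maximally mixed state* is $U_d=I/d$. In $\epsilon$-testing equality to a fixed state $\sigma$, one gets copies of an unknown state $\rho$ and must distinguish $\rho=\sigma$ from $\frac12\|\rho-\sigma\|_1>\epsilon$. A *filter* is a quantum channel, which is applied to each copy separately. All constants hidden in our asymptotic notation are universal, unless stated otherwise.

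**Theorem 1** (completeness of the maximally mixed state): *There are constants $c,C>0$ such that the following holds. Let $\sigma$ be a $d$-dimensional state, and let $D_j\ge C\cdot d/2^{j/2}$ be integers, for $j=0,\dots,\lfloor\log_2 d\rfloor$. Then there are filters $\Phi_j$ such that $\Phi_j(\sigma)=U_{D_j}$ and, for every state $\rho$,*
$$\sum_j\|\Phi_j(\rho)-U_{D_j}\|_1\ \ge\ c\cdot\|\rho-\sigma\|_1 .$$

Hence it suffices to test each $\Phi_j(\rho)$ with proximity parameter $\Omega(\epsilon/(j+1)^2)$. Since the dimensions can be taken to decrease geometrically, all these tests together cost only a constant times as much as the first one (see Corollary 9).

The classical reduction uses one filter, and loses only a constant factor in $\epsilon$. For quantum states this is impossible.

**Theorem 2** (a single filter, in the worst case): *Let $d\ge2$ and $\epsilon\in(0,1/2)$. For every $d$-dimensional state $\sigma$, a single filter reduces $\epsilon$-testing equality to $\sigma$ to $\epsilon'$-testing equality to $U_{O(d)}$, where*
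$$\epsilon'=\Omega\left(\epsilon^2+\frac{\epsilon}{\sqrt{\log d}}\right).$$
*If the eigenvalues of $\sigma$ are proportional to $1,\frac12,\dots,\frac1d$, then this value of $\epsilon'$ is optimal up to a constant factor, even when the output dimension is unrestricted.*

Theorem 2 follows from a formula that applies to every state. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sigma$. A *$k$-staircase* is a non-negative vector $\nu\in\mathbb R^d$ that takes at most $k$ distinct positive values and satisfies $\sum_i\nu_i\le3$. Let $\eta_k(\sigma)$ be the least mass that such a staircase leaves uncovered; that is,
$$\eta_k(\sigma)=\min_{\nu}\sum_{i:\,\lambda_i>\nu_i}\lambda_i .$$
Define
$$\Lambda(\sigma,\epsilon)=\min_{k\ge1}\left\{\sqrt k+\frac{\eta_k(\sigma)}{\epsilon}\right\}.$$

**Theorem 3** (a single filter, state by state): *Let $\sigma$ be a state of dimension $d\ge2$, and let $\epsilon\in(0,1/2)$. A single filter reduces $\epsilon$-testing equality to $\sigma$ to $\Omega(\epsilon/\Lambda(\sigma,\epsilon))$-testing equality to $U_{O(d)}$. Conversely, if a single filter reduces it to $\epsilon'$-testing equality to $U_D$, for any $D$, then $\epsilon'=O(\epsilon/\Lambda(\sigma,\epsilon))$.*

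Thus, for small $\epsilon$, the optimal loss is the square root of the number of steps needed to cover the spectrum of $\sigma$.

**The reductions at a glance.** The classical filter splits each element into a number of pieces proportional to its probability. The obvious quantum version first measures which eigenspace of $\sigma$ the input lies in. This erases the entries of $\rho$ that connect different eigenspaces, and these entries may account for the entire distance between $\rho$ and $\sigma$.

Instead, we split a heavy subspace of dimension $R$ in superposition with applying an *expanding map* to the whole space. Both branches discard the same auxiliary register, and expansion guarantees that the connecting entries keep a constant fraction of their trace norm. This requires output dimension only $O(\sqrt{dR})$, which is the source of the geometric decay in Theorem 1.

A single filter must keep a light eigenvector coherent with heavy eigenvectors of $k$ different scales at once. We do so by sending it to each scale with amplitude about $1/\sqrt k$. The lower bound shows that every filter is subject to essentially the same division of amplitude.

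**History and credits.** With unrestricted measurements, both problems have copy complexity $\Theta(d/\epsilon^2)$, by O'Donnell and Wright [16] and Bădescu, O'Donnell and Wright [4]. With single-copy measurements, both have complexity $\Theta(d^{3/2}/\epsilon^2)$ [5, 8, 7].

The closest predecessor of Theorem 1 is the bucketing method of Chen, Li and O'Donnell [8], which is also used in [15, 17]. It calls a Hilbert–Schmidt tester for general states on buckets and on pairs of buckets, and it loses polylogarithmic factors. For this reason, Wadhwa and Chen [17] obtained tight bounds for mixedness testing with fixed $t$-copy measurements in the high-precision regime, but only nearly tight bounds for certification. Corollary 9 closes this gap. We borrow from [8] the bucketing of the spectrum and the use of off-diagonal perturbations as hard instances. Lemma 6 adapts the splitting and mixing steps of [10, 11].

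Random channels of output dimension $O(\sqrt{dR})$ were used to preserve distances between rank-$R$ states by Winter [18] (for $R=1$) and by Harrow, Montanaro and Short [13]. Our expanding map is of this type, and its analysis follows the net arguments used for highly entangled subspaces [14, 3].

The lower bound was suggested by a theorem of Haagerup, Rosenthal and Sukochev [12], which says that the trace class does not embed isomorphically into the $L_1$-space of a finite von Neumann algebra. Theorem 3 may be viewed as a sharp quantitative counterpart for completely positive embeddings, although its proof does not use [12]. The extremal spectrum in Theorem 2 is that of the embezzling states of van Dam and Hayden [9].

## 2 Preliminaries

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms, and $A\preceq B$ when $B-A$ is positive semidefinite. We freely use the inequalities
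$$\|AXB\|_1\le\|A\|\,\|X\|_1\,\|B\|,\qquad \|AB\|_1\le\|A\|_2\|B\|_2,$$
$$\|AB\|_2\le\|A\|_2\|B\|,\qquad \|X\|_1\le\sqrt{\operatorname{rank}X}\cdot\|X\|_2 .$$
The distance between two states is $\frac12\|\rho-\sigma\|_1$, and they are *$\epsilon$-far* if it exceeds $\epsilon$. We work in an eigenbasis $|1\rangle,\dots,|d\rangle$ of the fixed state, so that $\sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. In particular, $\lambda_i\le1/i$.

A map is *completely positive* if it has the form $\Psi(X)=\sum_eK_eXK_e^*$, where the $K_e$'s are $D\times d$ matrices. We call $D$ its *output dimension*. The map is a *filter* if $\sum_eK_e^*K_e=I$ (equivalently, if it preserves the trace), and a *partial filter* if $\sum_eK_e^*K_e\preceq I$. Filters do not increase the trace norm of Hermitian matrices. The next definition is the quantum form of [11, Def. 3].

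**Definition 4** (reductions via a single filter): *A filter $\Phi$* reduces $\epsilon$-testing equality to $\sigma$ to $\epsilon'$-testing equality to $\sigma'$ *if $\Phi(\sigma)=\sigma'$, and $\Phi(\rho)$ is $\epsilon'$-far from $\sigma'$ whenever $\rho$ is $\epsilon$-far from $\sigma$.*

Testers may err with probability $1/3$. We count only the number of copies they use, and not the cost of implementing the filters.

## 3 The reductions

We first relax the requirement that $\sigma$ be mapped exactly to a maximally mixed state. Next, we construct the basic splitting map. We then combine splitting maps in two ways, obtaining Theorem 1 and the positive part of Theorem 3.

### 3.1 From maps of bounded volume to filters

**Definition 5** (volume): *The* volume *of a completely positive map $\Psi$ of output dimension $N$, at a positive semidefinite matrix $\tau$, is $N\cdot\|\Psi(\tau)\|$.*

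**Lemma 6** (bounded volume suffices): *Let $\Psi_1,\dots,\Psi_L$ be completely positive maps, of output dimensions $N_1,\dots,N_L$, such that $\sum_g\operatorname{tr}\Psi_g(\rho)\le1$ for every state $\rho$. Suppose that their volumes at $\sigma$ sum to at most $v$, where $v\ge1$. Then, for every integer $D\ge3\sum_gN_g$, there is a filter $\Phi$ such that $\Phi(\sigma)=U_D$ and, for every state $\rho$,*
$$\|\Phi(\rho)-U_D\|_1\ge\frac1{5v}\sum_g\|\Psi_g(\rho-\sigma)\|_1 .$$

**Proof:** Let $N=\lfloor D/3\rfloor$, so that $\sum_gN_g\le N$ and $D\le5N$. Set $m_g=\lfloor N\|\Psi_g(\sigma)\|/v\rfloor+1$. Then $\sum_gm_gN_g\le2N$, and so $m_0=D-\sum_gm_gN_g$ is at least $N$. The map
$$\Phi'(X)=\Big(\bigoplus_g\Psi_g(X)\otimes U_{m_g}\Big)\oplus\Big(\operatorname{tr}X-\sum_g\operatorname{tr}\Psi_g(X)\Big)U_{m_0}$$
is a filter of output dimension $D$. It satisfies $\Phi'(\sigma)\preceq(v/N)I\preceq5v\,U_D$. Hence
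$$\Phi(X)=\frac{\Phi'(X)}{5v}+\operatorname{tr}(X)\cdot\Big(U_D-\frac{\Phi'(\sigma)}{5v}\Big)$$
is also a filter. It maps $\sigma$ to $U_D$, and $\Phi(\rho)-U_D=\Phi'(\rho-\sigma)/(5v)$. The claim follows, since tensoring with $U_{m_g}$ preserves the trace norm. ■

### 3.2 Splitting a subspace without measuring it

If $\mathcal N(Y)=\sum_{e\in[E]}K_eYK_e^*$, then $\mathcal N$ multiplies ranks by at most $E$. We need a map that achieves this expansion robustly, up to a constant factor, on all inputs of rank at most $R$.

**Lemma 7** (an expanding map): *There is a constant $\gamma>0$ such that the following holds. For every $R\in[d]$ and every positive semidefinite $d\times d$ matrix $\tau$, there are an integer $E=O(\sqrt{d/R})$ and a partial filter $\mathcal N(Y)=\sum_{e\in[E]}K_eYK_e^*$ of output dimension $RE$ such that:*

1. *The volume of $\mathcal N$ at $\tau$ is $O(\operatorname{tr}\tau+R\|\tau\|)$.*
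2. *Every $d\times d$ matrix $Z$ of rank at most $R$ satisfies $\operatorname{tr}\sqrt{\mathcal N(ZZ^*)}\ge\gamma\sqrt E\cdot\|Z\|_1$.*

Gaussian matrices have these properties, as we prove in the appendix.

Given $\tau$ and a projection $P$ of rank $R\ge1$, take the $K_e$'s of Lemma 7. Define $M_e:\mathbb C^d\to(\operatorname{range}(P)\otimes\mathbb C^E)\oplus\mathbb C^{RE}$ by
$$M_e\psi=\frac1{\sqrt2}\left(\frac{P\psi\otimes|e\rangle}{\sqrt E}\ \oplus\ K_e\psi\right),$$
and let $\Psi(X)=\sum_eM_eXM_e^*$. We make three observations about this map.

1. *It is a partial filter*, since $\sum_eM_e^*M_e=\frac12(P+\sum_eK_e^*K_e)\preceq I$. Its output dimension is $2RE=O(\sqrt{dR})$.

2. *Its volume is small.* The matrix $\Psi(\tau)$ is positive semidefinite, with diagonal blocks $\frac12P\tau P\otimes U_E$ and $\frac12\mathcal N(\tau)$. Its norm is therefore at most the sum of the norms of these blocks. So the volume at $\tau$ is at most $R\|\tau\|+RE\|\mathcal N(\tau)\|$.

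3. *It retains $XP$.* The lower-left block of $\Psi(X)$ is $F=\frac1{2\sqrt E}\sum_eK_eXP\otimes\langle e|$. For $Z=XP$ we have $FF^*=\mathcal N(ZZ^*)/(4E)$. Since $Z$ has rank at most $R$, it follows that $\|\Psi(X)\|_1\ge\|F\|_1\ge\frac\gamma2\|XP\|_1$.

We have thus proved the following.

**Proposition 8** (coherent splitting): *For every projection $P$ of rank $R\ge1$ and every positive semidefinite $\tau$, there is a partial filter $\Psi_{P,\tau}$ of output dimension $O(\sqrt{dR})$ and of volume $O(\operatorname{tr}\tau+R\|\tau\|)$ at $\tau$, such that $\|\Psi_{P,\tau}(X)\|_1=\Omega(\|XP\|_1)$ for every matrix $X$.*

### 3.3 From arbitrary states to maximally mixed ones

**Proof of Theorem 1:** For $j=0,\dots,\lfloor\log_2d\rfloor$, let $P_j$ project onto the coordinates in $(d/2^{j+1},d/2^j]$. These projections are non-zero and sum to $I$. Let $Q_j=P_0+\dots+P_j$, with $Q_{-1}=0$, and let $\tau_j=Q_j\sigma Q_j$.

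The rank of $P_j$ is at most $d/2^j$, whereas $\|\tau_j\|\le2^{j+1}/d$. Hence the partial filter $X\mapsto\Psi_{P_j,\tau_j}(Q_jXQ_j)$ has volume $O(1)$ at $\sigma$ and output dimension $O(d/2^{j/2})$. Applying Lemma 6 to this map alone, we get a filter $\Phi_j$ such that $\Phi_j(\sigma)=U_{D_j}$ and, for $X=\rho-\sigma$,
$$\|\Phi_j(\rho)-U_{D_j}\|_1=\Omega(\|Q_jXP_j\|_1).$$
Finally, $X=\sum_j(Q_jXP_j+P_jXQ_{j-1})$. Since $X$ is Hermitian, this gives $\|X\|_1\le2\sum_j\|Q_jXP_j\|_1$. ■

Call a class of testers *closed* if it allows applying a fixed filter to each copy, as well as running several testers on disjoint sets of copies and combining their verdicts. For example, the testers that measure at most $t$ copies at a time form a closed class. This holds whether their measurements are fixed, randomized or adaptive.

**Corollary 9** (transferring testers): *Let $s(d,\epsilon)$ be a non-negative linear combination of finitely many terms $d^a/\epsilon^b$, with $a>0$ and $b\ge0$. Suppose that, for all $d$ and $\epsilon$, a closed class contains an $\epsilon$-tester of equality to $U_d$ that uses at most $s(d,\epsilon)$ copies. Then, for every $d$-dimensional $\sigma$, it contains an $\epsilon$-tester of equality to $\sigma$ that uses $O(s(d,\epsilon))$ copies. The hidden constant depends only on the exponents.*

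**Proof:** Let $D_j=\lceil Cd/2^{j/2}\rceil$ and $\epsilon_j=c\epsilon/(2(j+1)^2)$. For each $j$, we $\epsilon_j$-test whether $\Phi_j(\rho)$ equals $U_{D_j}$, taking the majority of $O(j+1)$ runs so that the error probability is at most $2^{-j}/6$. We accept if and only if all these tests accept.

If $\rho=\sigma$, then all the tested states are maximally mixed. If $\rho$ is $\epsilon$-far from $\sigma$, then some $\Phi_j(\rho)$ is $\epsilon_j$-far from $U_{D_j}$, because $\sum_j\epsilon_j<c\epsilon$. In both cases the error probability is at most $1/3$. A term $d^a/\epsilon^b$ contributes
$$O(d^a/\epsilon^b)\cdot\sum_j(j+1)^{2b+1}2^{-aj/2}=O(d^a/\epsilon^b)$$
to the number of copies. ■

For example, Wadhwa and Chen [17, Thm. 1.3] test mixedness with fixed $t$-copy measurements using $O(\max\{d^2/(\sqrt t\,\epsilon^2),\,d/\epsilon^2\})$ copies. By Corollary 9, the same bound holds for every $\sigma$. This removes the polylogarithmic factors from [17, Thm. 1.1]. It matches the lower bound given there, which applies when $d$ is large and $\epsilon=O(d^{-2}t^{-3/2})$.

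### 3.4 Using a single filter

We now run all the splitting maps within one filter. Scales that are covered by a staircase receive amplitude about $1/\sqrt k$ from all lighter scales. The other scales receive significant amplitude only from nearby ones, and we use the positivity of $\rho$ to control what they miss.

**Proposition 10** (a filter for each $k$): *For every $d$-dimensional state $\sigma$ and every $k\ge1$, there is a filter $\Phi$ of output dimension $D=O(d)$ such that $\Phi(\sigma)=U_D$ and every state $\rho$ satisfies*
$$\|\rho-\sigma\|_1=O\Big(\sqrt k\cdot\Delta+\sqrt{\eta_k(\sigma)\cdot\Delta}\Big),\qquad\text{where }\Delta=\|\Phi(\rho)-U_D\|_1 .$$

**Proof:** Let $\nu$ be a $k$-staircase that attains $\eta=\eta_k(\sigma)$.

*The buckets.* Let $\mu_i$ be the smallest integer power of two that is at least $\max(\lambda_i,\nu_i,1/d)$. Then $\sum_i\mu_i\le10$. Bucket $h$ consists of the $i$'s with $\mu_i=2^{-h}$, and we ignore empty buckets. Let $P_h$ project onto bucket $h$, let $R_h$ be its size, and let $w_h=2^{-h}R_h$. Note that $\sum_hw_h\le10$ and $2^h\le d$.

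Let $J$ be the set of buckets that contain some $i$ with $\lambda_i\le\max(\nu_i,1/d)$. This maximum takes at most $k+1$ values, so $|J|\le k+1$. Every $i$ in any other bucket is uncovered and satisfies $\mu_i\le2\lambda_i$. Hence $\sum_{h\notin J}w_h\le2\eta$.

*The filter.* Define
$$T_h=P_h+\sum_{j>h}a_{j,h}P_j,\qquad a_{j,h}=\begin{cases}1/\sqrt{k+1}&\text{if }h\in J,\\ 1/(j-h+1)&\text{otherwise.}\end{cases}$$
Then $\sum_hT_h^2\preceq3I$. Let $\tau_h=T_h\sigma T_h$ and $\Psi_h(X)=\frac13\Psi_{P_h,\tau_h}(T_hXT_h)$.

These maps satisfy the trace condition of Lemma 6. Since $\|\tau_h\|\le2^{-h}$, their total volume at $\sigma$ is $O(\sum_h(\operatorname{tr}\tau_h+w_h))=O(1)$. Since $R_h\le10\cdot2^h$ and $2^h\le d$, their total output dimension is $O(\sum_h\sqrt{d\,2^h})=O(d)$. Let $\Phi$ be the filter given by Lemma 6.

Fix $\rho$ and let $X=\rho-\sigma$. Using $T_hP_h=P_h$, we have $\Delta=\Omega(\delta)$, where
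$$\delta=\sum_h\|T_hXP_h\|_1 .$$
It remains to bound $\|X\|_1$ in terms of $\delta$.

*What $\delta$ controls directly.* Write $X_{j,h}=P_jXP_h$, and let $Y$ be the sum of all blocks $X_{j,h}$ with $\min(j,h)\in J$. The definition of $T_h$ gives, for every $s\ge1$,
$$\sum_h\|X_{h,h}\|_1\le\delta,\qquad\sum_{h\notin J}\|X_{h+s,h}\|_1\le(s+1)\delta. \tag{1}$$
For $h\in J$, the inverse of $T_h$ on its range has norm at most $\sqrt{k+1}$. Therefore
$$\|Y\|_1\le2\sum_{h\in J}\Big\|\sum_{j\ge h}X_{j,h}\Big\|_1\le2\sqrt{k+1}\cdot\delta. \tag{2}$$

*What positivity adds.* Let $Q=\sum_{h\notin J}P_h$ and $b=2\eta+\delta$. By Eq. (1), $\operatorname{tr}(Q\rho)\le b$.

View $P_h\rho P_h$ as an operator on the range of $P_h$, and let $\Pi_h\preceq P_h$ be its spectral projection for the eigenvalues that are at most $2^{1-h}$. Since $P_h\sigma P_h\preceq2^{-h}P_h$, we have
$$\operatorname{tr}((P_h-\Pi_h)\sigma)\le\tfrac12\operatorname{tr}((P_h-\Pi_h)\rho),$$
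and so $\operatorname{tr}((P_h-\Pi_h)\rho)\le2\|X_{h,h}\|_1$. Thus the projection $\Pi=\sum_h\Pi_h$, which commutes with every $P_h$, satisfies $\operatorname{tr}((I-\Pi)\rho)\le2\delta$.

Let $W=X-\sum_hX_{h,h}=\rho-\sum_hP_h\rho P_h$ be the off-diagonal part of $X$. Each $(I-\Pi)P_h\rho P_h$ is positive semidefinite, so
$$\begin{aligned}\beta\stackrel{\rm def}=\|(I-\Pi)WQ\|_1&\le\|(I-\Pi)\rho^{1/2}\|_2\,\|\rho^{1/2}Q\|_2+\operatorname{tr}((I-\Pi)\rho)\\&\le\sqrt{2\delta b}+2\delta=O(\sqrt{\delta b}).\end{aligned}\tag{3}$$

Next, for $j=h+s$ with $s\ge1$, we have $\Pi X_{j,h}=\Pi_j\rho P_h$. Hence
$$\|\Pi X_{j,h}\|_1\le\|\Pi_j\rho^{1/2}\|\cdot\|\rho^{1/2}P_h\|_1\le\sqrt{2^{1-j}R_h\operatorname{tr}(P_h\rho)}=\sqrt{2^{1-s}w_h\operatorname{tr}(P_h\rho)} .$$
By Cauchy–Schwarz, $\sum_{h\notin J}\|\Pi X_{h+s,h}\|_1\le2^{(1-s)/2}b$. By Eq. (1), the same sum is at most $(s+1)\delta$. Taking the geometric mean of the two bounds, we get
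$$S\stackrel{\rm def}=\sum_{h\notin J}\sum_{j>h}\|\Pi X_{j,h}\|_1\le\sum_{s\ge1}\sqrt{(s+1)2^{(1-s)/2}\,\delta b}=O(\sqrt{\delta b}). \tag{4}$$

*Combining the bounds.* Let $\bar Q=I-Q$. We have
$$\begin{aligned}\bar QX\bar Q&=\bar QY\bar Q,\\ \bar QXQ&=\bar Q(I-\Pi)WQ+\Pi\bar QYQ+\sum_{h\notin J,\ j\in J,\ j>h}\Pi X_{j,h},\\ QXQ&=\sum_{h\notin J}X_{h,h}+Q(I-\Pi)WQ+\Pi QW(I-\Pi)Q+\Pi QWQ\Pi .\end{aligned}$$
The trace norms of these three matrices are at most $\|Y\|_1$, $\ \beta+\|Y\|_1+S$, and $\delta+2\beta+2S$, respectively. The remaining block, $QX\bar Q$, is the adjoint of the second. By Eq. (2)–(4),
$$\|X\|_1=O(\sqrt k\,\delta+\sqrt{\delta b})=O(\sqrt k\,\delta+\sqrt{\eta\delta}).\qquad■$$

**Digest.** Both reductions use one splitting map per scale. In Section 3.3 these maps act on different copies, so each of them receives the light coordinates at full amplitude. The additional copies are cheap, because heavier scales lead to tests of smaller dimension. In Section 3.4 the maps share one copy, and so they compete for amplitude through the constraint $\sum_hT_h^2\preceq3I$. We show next that no filter escapes this competition.

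## 4 On the loss incurred by a single filter

We exhibit one distribution of far states that is bad for all filters simultaneously.

**Proposition 11** (a hard distribution): *For every state $\sigma$ of dimension $d\ge2$ and every $\epsilon\in(0,1/2)$, there is a distribution over states $\rho$ that are $\epsilon$-far from $\sigma$ with the following property. For every $D$ and every filter $\Phi$ with $\Phi(\sigma)=U_D$,*
$$\mathbb E_\rho\left[\|\Phi(\rho)-U_D\|_1^2\right]=O\big(\epsilon^2/\Lambda(\sigma,\epsilon)^2\big).$$

**Proof:** Write $\Lambda=\Lambda(\sigma,\epsilon)$. If $\Lambda\le16$, then any fixed state whose distance from $\sigma$ lies in $(\epsilon,2\epsilon]$ will do. There is such a state on the segment from $\sigma$ to $|d\rangle\langle d|$, since the latter is at distance $1-\lambda_d\ge1/2$ from $\sigma$.

So assume that $\Lambda>16$, and set $k=\lfloor\Lambda^2/4\rfloor\ge64$ and $\eta=\eta_k(\sigma)$. Since $\sqrt k\le\Lambda/2$, the definition of $\Lambda$ gives
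$$\eta\ge\epsilon\Lambda/2>0. \tag{5}$$

*Step 1: Dividing the spectrum into scales.* Let $r_1=1$ and
$$r_{g+1}=\max\big(2r_g,\ \lceil1/(k\lambda_{r_g})\rceil\big),$$
where $1/0=\infty$. Stop at the $L$ for which $r_L\le d<r_{L+1}$. The *groups* $I_g=[r_g,r_{g+1})\cap[d]$, for $g\in[L]$, partition $[d]$. By construction,
$$\lambda_i\ge\lambda_{r_{g+1}}\ge\frac1{k\,r_{g+2}}\qquad\text{for all }g\le L-2\text{ and }i\in I_g. \tag{6}$$

We claim that any $k$ groups can be covered by a $k$-staircase. Set $\nu_i=\lambda_{r_g}$ on each chosen group $I_g$, and $\nu_i=0$ elsewhere. The definition of $r_{g+1}$ gives $|I_g|\lambda_{r_g}\le r_g\lambda_{r_g}+1/k$. Also, with $r_0=0$,
$$\sum_gr_g\lambda_{r_g}\le2\sum_g(r_g-r_{g-1})\lambda_{r_g}\le2 .$$
Hence $\sum_i\nu_i\le3$, as claimed. It follows that *after removing any $k$ or fewer groups, mass at least $\eta$ remains.*

*Step 2: Spreading weight over many scales.* We construct a probability vector $x$, supported on $I_1\cup\dots\cup I_{L-2}$, such that for all $i$ and $g$,
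$$x_i\le\frac{2\lambda_i}\eta,\qquad x_i\le\frac8{ki},\qquad\sum_{i\in I_g}x_i\le\frac4k. \tag{7}$$

Let $m_g=\sum_{i\in I_g}\lambda_i$. By Step 1, more than $k-2$ of the numbers $m_1,\dots,m_{L-2}$ are positive. Let $\theta$ be the $(k-2)$-th largest of them, and let $M=\sum_{g\le L-2}\min(m_g,\theta)$. Apply Step 1 to the $k-2$ most massive of these groups, together with $I_{L-1}$ and $I_L$. This gives $M\ge(k-2)\theta+\eta$.

For $g\le L-2$ with $m_g>0$ and for $i\in I_g$, set
$$y_i=\frac{\lambda_i\min(m_g,\theta)}{m_gM},$$
and set $y_i=0$ for all other $i$. Then $y$ is a probability vector with $y_i\le\lambda_i/\eta$. It gives each group weight at most $1/(k-2)\le2/k$.

Let $x$ be the distribution of the index $i$ obtained by drawing $i'$ from $y$, and then drawing $i$ uniformly from the integers in $(i'/2,i']$. Then
$$x_i\le\frac2i\sum_{i\le i'<2i}y_{i'} .$$
Since the eigenvalues are non-increasing, this gives the first bound in Eq. (7). The other two hold because $i\in I_g$ and $i\le i'<2i$ imply $i'\in I_g\cup I_{g+1}$.

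*Step 3: A direction that all filters shrink.* Let $n=\lfloor d/2\rfloor$. Since $r_{L-1}\le d/2$, the support of $x$ lies in $[n]$. Choose $z\in[n]$ uniformly, and let $u_i=n+1+((i+z)\bmod n)$ for $i\in[n]$. The $u_i$'s are distinct, and each is uniform in $\{n+1,\dots,2n\}$. Using independent uniform signs $\xi_i$, define
$$Z=\sum_i\xi_ix_i\,|i\rangle\langle u_i| .$$
We show that every filter with $\Phi(\sigma)=U_D$ satisfies
$$\mathbb E\left[\|\Phi(Z)\|_1^2\right]=O(1/k). \tag{8}$$

Write $\Phi(X)=\sum_eK_eXK_e^*$, and let $A_i$ be the matrix whose $e$-th column is $K_e|i\rangle$. Then
$$\Phi(|i\rangle\langle u|)=A_iA_u^*,\qquad\|A_i\|_2=1,\qquad\lambda_iA_iA_i^*\preceq\Phi(\sigma)=I/D .$$
Let $q_g=D/(kr_g)$, so that $q_{g+1}\le q_g/2$. From now on $g$ ranges over $[L-2]$. By Eq. (6),
$$\|A_i\|\le1/\sqrt{q_{g+2}}\qquad\text{for }i\in I_g. \tag{9}$$

Fix $u$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $A_u$, padded with zeros. Their squares sum to one. For each $g$, split the singular value decomposition as
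$$A_u=A^{\rm top}_{u,g}+A^{\rm mid}_{u,g}+A^{\rm low}_{u,g},$$
where the three parts contain the terms of index $a\le q_{g+2}$, of index $a\in(q_{g+2},q_g]$, and of index $a>q_g$, respectively. We claim that
$$\sum_g\frac{\|A^{\rm top}_{u,g}\|_1^2}{q_{g+2}}\le7,\qquad\sum_g\|A^{\rm mid}_{u,g}\|_2^2\le2,\qquad\sum_gq_g\|A^{\rm low}_{u,g}\|^2\le2. \tag{10}$$

- For the first bound, Cauchy–Schwarz and $\sum_{a\le q}a^{-1/2}\le2\sqrt q$ give $\frac1q(\sum_{a\le q}s_a)^2\le2\sum_{a\le q}\sqrt{a/q}\cdot s_a^2$. When we sum over $q=q_{g+2}$, the coefficient of each $s_a^2$ is at most $2/(1-2^{-1/2})<7$.
- The second bound holds because each index lies in at most two of the intervals $(q_{g+2},q_g]$.
- For the third, let $f(p)=s_{\lfloor p\rfloor+1}^2$. This function is non-increasing on $[0,\infty)$ and has integral one. The $g$-th term is $q_gf(q_g)\le2\int_{q_g/2}^{q_g}f$, and these intervals do not overlap.

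Let $\alpha_g(u)=\|A^{\rm top}_{u,g}\|_1/\sqrt{q_{g+2}}+\|A^{\rm mid}_{u,g}\|_2$. By Eq. (10), $\sum_g\alpha_g(u)^2\le18$. By Eq. (9) and $\|A_i\|_2=1$, every $i\in I_g$ satisfies
$$\|A_i(A^{\rm top}_{u,g}+A^{\rm mid}_{u,g})^*\|_1\le\alpha_g(u).$$

Now write $\Phi(Z)=\sum_g\sum_{i\in I_g}\xi_ix_iA_iA_{u_i}^*=F'+F''$. Here, for $i\in I_g$, we split $A_{u_i}$ according to $g$; the top and middle parts go to $F'$, and the low part goes to $F''$. Let $u$ be uniform in $\{n+1,\dots,2n\}$. The triangle inequality, Jensen's inequality and Eq. (7) give
$$\mathbb E\|F'\|_1^2\le\mathbb E\sum_g\sum_{i\in I_g}x_i\,\alpha_g(u_i)^2\le\frac4k\cdot\mathbb E_u\sum_g\alpha_g(u)^2\le\frac{72}k .$$

For $F''$, we use $\|F''\|_1^2\le D\|F''\|_2^2$ and average over the signs, which cancels the cross terms. By Eq. (7), $\sum_{i\in I_g}x_i^2\le32/(k^2r_g)$. Hence
$$\mathbb E\|F''\|_1^2\le D\cdot\mathbb E\sum_g\sum_{i\in I_g}x_i^2\,\|A^{\rm low}_{u_i,g}\|^2\le\frac{32}k\cdot\mathbb E_u\sum_gq_g\|A^{\rm low}_{u,g}\|^2\le\frac{64}k .$$
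This establishes Eq. (8).

*Step 4: Turning the direction into a state.* Let
$$W=\sum_{i:\,x_i>0}\frac{x_i^2}{\lambda_i}|u_i\rangle\langle u_i|,\qquad\omega=4\epsilon^2\operatorname{tr}W,\qquad\rho=\frac{\sigma+2\epsilon(Z+Z^*)+4\epsilon^2W}{1+\omega}.$$
By Eq. (7) and Eq. (5), $\omega\le8\epsilon^2/\eta\le16\epsilon/\Lambda<1$.

The matrix $\rho$ has trace one. It is positive semidefinite, since its numerator equals
$$\sum_{i:\,x_i>0}\psi_i\psi_i^*+\sum_{i:\,x_i=0}\lambda_i|i\rangle\langle i|,\qquad\text{where }\psi_i=\sqrt{\lambda_i}\,|i\rangle+\frac{2\epsilon\xi_ix_i}{\sqrt{\lambda_i}}|u_i\rangle .$$

The matrix $H=\sum_{i:\,x_i>0}\xi_i(|i\rangle\langle u_i|+|u_i\rangle\langle i|)$ has norm one, since the pairs $\{i,u_i\}$ are disjoint. Therefore
$$\|\rho-\sigma\|_1\ge\operatorname{tr}(H(\rho-\sigma))=\frac{4\epsilon}{1+\omega}>2\epsilon,$$
and $\rho$ is $\epsilon$-far from $\sigma$.

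Finally, $(1+\omega)(\rho-\sigma)=2\epsilon(Z+Z^*)+4\epsilon^2W-\omega\sigma$, which implies
$$\|\Phi(\rho)-U_D\|_1\le4\epsilon\|\Phi(Z)\|_1+2\omega .$$
The proposition follows from Eq. (8), since $k=\Omega(\Lambda^2)$ and $\omega=O(\epsilon/\Lambda)$. ■

**Proof of Theorem 3:** Apply Proposition 10 with the $k$ that attains $\Lambda=\Lambda(\sigma,\epsilon)$. If $\rho$ is $\epsilon$-far from $\sigma$, then either $\sqrt k\cdot\Delta=\Omega(\epsilon)$ or $\eta_k(\sigma)\cdot\Delta=\Omega(\epsilon^2)$. Since $\sqrt k\le\Lambda$ and $\eta_k(\sigma)\le\epsilon\Lambda$, in both cases $\Delta=\Omega(\epsilon/\Lambda)$.

Conversely, by Proposition 11, every filter that maps $\sigma$ to $U_D$ maps some $\epsilon$-far state to within distance $O(\epsilon/\Lambda)$ of $U_D$. ■

**Proof of Theorem 2:** Taking $k=1$ gives $\Lambda(\sigma,\epsilon)\le1+1/\epsilon$. Next, set $\nu_i=\lambda_{2^h}$ for $2^h\le i<2^{h+1}$. This vector covers the whole spectrum, and its sum is at most $\sum_h2^h\lambda_{2^h}\le2$. Hence $\Lambda(\sigma,\epsilon)\le\sqrt{1+\log_2d}$. The positive claim now follows from Theorem 3.

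For the negative claim, suppose that for every $p>0$ the eigenvalues in $(p/2,p]$ have total mass at most $w$. Consider any $k$-staircase $\nu$. The indices with $\lambda_i\le\nu_i/8$ have mass at most $3/8$, and those with $\nu_i/8<\lambda_i\le\nu_i$ have mass at most $3kw$. Thus $\eta_k(\sigma)\ge1/4$ whenever $k\le1/(8w)$, and so
$$\Lambda(\sigma,\epsilon)\ge\min\left(\frac1{\sqrt{8w}},\ \frac1{4\epsilon}\right). \tag{11}$$
When $\lambda_i$ is proportional to $1/i$ we may take $w=1/\ln d$, because $\sum_{r\le i<2r}1/i\le1$ for every integer $r\ge1$. The claim follows from Theorem 3. ■

The obstruction is not confined to contrived spectra. Fix a qubit state that is neither pure nor maximally mixed, and let $\sigma$ consist of $m$ copies of it. The masses of its eigenspaces are binomial probabilities, and the distinct eigenvalues form a geometric progression. So Eq. (11) applies with $w=O(1/\sqrt m)$, and every single filter loses a factor of $\Omega(\min(m^{1/4},1/\epsilon))$. Here the constants depend on the qubit state.

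Since the hard distribution does not depend on the filter, it also constrains reductions that use several filters.

**Corollary 12** (several filters): *Let $\sigma$ and $\epsilon$ be as in Theorem 3, and let $\Phi_1,\dots,\Phi_m$ be filters with $\Phi_j(\sigma)=U_{D_j}$. Suppose that for every $\rho$ that is $\epsilon$-far from $\sigma$, some $\Phi_j(\rho)$ is $\epsilon_j$-far from $U_{D_j}$. Then $\sum_j(\epsilon/\epsilon_j)^2=\Omega(\Lambda(\sigma,\epsilon)^2)$.*

**Proof:** Draw $\rho$ as in Proposition 11. By Markov's inequality, $\Phi_j(\rho)$ is $\epsilon_j$-far from $U_{D_j}$ with probability $O(\epsilon^2/(\epsilon_j\Lambda(\sigma,\epsilon))^2)$. These probabilities sum to at least one. ■

In particular, no constant number of filters can always preserve the proximity parameter up to a constant factor.

**Open Problems.** Our filters are obtained by the probabilistic method, and we have not addressed their computational cost.

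**Open Problem 13** (explicit filters): *Can the filters of Theorem 1 be implemented by explicit circuits of size $\operatorname{poly}(\log d)$, given suitable access to the eigenvalues and eigenbasis of $\sigma$?*

The filters also act on an entire copy at once. Hence Corollary 9 does not apply to testers that measure each qubit separately, for which mixedness testing is studied in [1].

**Open Problem 14** (local filters): *Is the maximally mixed state complete under reductions that act on each qubit separately, with classical communication between the qubits?*

## Appendix

Here we prove Lemma 7, using two standard facts.

*A tail bound.* Let $g_1,g_2,\dots$ be independent complex Gaussians with $\mathbb E|g_i|^2=1$, and let $0\le c_i\le\bar c$. For $\bar c>0$ we have $\mathbb E\exp(c_i|g_i|^2/(2\bar c))=(1-c_i/(2\bar c))^{-1}\le\exp(c_i/\bar c)$. Hence, for every $y>0$,
$$\Pr\Big[\sum_ic_i|g_i|^2>2\sum_ic_i+2\bar cy\Big]\le\exp(-y). \tag{12}$$

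*Nets.* The unit ball of an $m$-dimensional complex normed space has a $1/4$-net of size at most $9^{2m}\le\exp(5m)$. The supremum of a seminorm over the ball is at most $4/3$ times its maximum over the net. In the Euclidean case, the norm of a Hermitian matrix $A$ is at most twice the maximum of $|\psi^*A\psi|$ over the net.

**Proof of Lemma 7:** Let $a\ge360$ be a sufficiently large integer constant. Set
$$q=\lceil\sqrt{d/R}\,\rceil,\qquad E=aq,\qquad N=RE,$$
and note that $Nq\ge ad$ and $NE\ge a^2d$. Let $G_1,\dots,G_E$ be $N\times d$ matrices of independent complex Gaussians as above, and let $K_e=G_e/\sqrt{2NE}$. We consider three events, each of probability at least $0.9$.

*The first event: the trace is roughly preserved.* For a unit vector $\psi\in\mathbb C^d$, the quantity $\sum_e\|G_e\psi\|^2$ is a sum of $NE$ independent exponential variables of mean one. It deviates from $NE$ by more than $NE/4$ with probability at most $2\exp(-\Omega(NE))$. We take a union bound over a net of size $\exp(5d)$. For large $a$, with probability at least $0.9$ we get $\|\sum_eG_e^*G_e-NE\cdot I\|\le NE/2$, and hence
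$$\tfrac14I\preceq\sum_eK_e^*K_e\preceq I. \tag{13}$$
In particular, $\mathcal N$ is a partial filter.

*The second event: the volume is small.* For a unit vector $\psi\in\mathbb C^N$, the quantity $\sum_e\|\tau^{1/2}G_e^*\psi\|^2$ is distributed as the sum in Eq. (12). Its coefficients are the eigenvalues of $\tau$, each repeated $E$ times. We take $y=8N$ and a union bound over a net of size $\exp(5N)$. With probability at least $1-\exp(-3N)\ge0.9$,
$$\|\mathcal N(\tau)\|\le\frac{(4/3)^2}{2NE}\big(2E\operatorname{tr}\tau+16N\|\tau\|\big)\le\frac{2\operatorname{tr}\tau+16R\|\tau\|}N .$$
This gives Item 1.

*The third event: no subspace is mapped mostly into a small one.* Fix $r\in[R]$. For a $qr\times N$ matrix $Q$ and a $d\times r$ matrix $V$, let
$$f(Q,V)=\Big(\sum_e\|QG_eV\|_2^2\Big)^{1/2}.$$
This is a seminorm in each argument. Suppose that $\|Q\|,\|V\|\le1$. By unitary invariance, $f(Q,V)^2$ is distributed as the sum in Eq. (12), with $Eqr^2\le rNq$ coefficients, each at most one.

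The two operator-norm balls have nets whose product has size at most $\exp(5qrN+5dr)\le\exp(10rNq)$. Take $y=13rNq$. Then, except with probability $\exp(-3rNq)$, all such $Q$ and $V$ satisfy
$$f(Q,V)^2\le(4/3)^4\cdot28\,rNq\le90\,rNq. \tag{14}$$
With probability at least $0.9$, this holds for all $r\in[R]$ simultaneously.

*Deducing Item 2.* Fix matrices for which all three events occur. Let $P=VV^*$ be a projection of rank $r\le R$. The sum of the $qr$ largest eigenvalues of $\mathcal N(P)$ is the maximum of $f(Q,V)^2/(2NE)$ over all $Q$ with orthonormal rows. By Eq. (14), it is at most $45r/a\le r/8$.

By Eq. (13), $\operatorname{tr}\mathcal N(P)\ge r/4$, so the other eigenvalues sum to at least $r/8$. At most $rE$ of them are non-zero. Hence *the $qr$-th largest eigenvalue of $\mathcal N(P)$ is at least $1/(8E)$.*

Now let $Z$ have rank at most $R$ and singular values $s_1\ge\dots\ge s_R\ge0$. For each $r\in[R]$, there is a projection $P$ of rank $r$ such that $ZZ^*\succeq s_r^2P$. Then $\mathcal N(ZZ^*)\succeq s_r^2\,\mathcal N(P)$. So the $q$ eigenvalues of $\mathcal N(ZZ^*)$ in positions $q(r-1)+1,\dots,qr$ are each at least $s_r^2/(8E)$. Summing their square roots over all $r$, we get
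$$\operatorname{tr}\sqrt{\mathcal N(ZZ^*)}\ge\sum_{r\in[R]}\frac{q\,s_r}{\sqrt{8E}}=\frac{\sqrt E}{a\sqrt8}\cdot\|Z\|_1 .$$
This is Item 2, with $\gamma=1/(a\sqrt8)$. ■
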